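\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\dBL}{\mathrm{d}_{\mathrm{BL}}}
\DeclareMathOperator{\dep}{dep}

\begin{document}

\title[Learning fractional SDEs from three snapshots]
{Learning asymptotically linear fractional stochastic differential
equations from three snapshots}
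\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonparametric recovery of an autonomous multidimensional
equation with multiplicative fractional noise, $H>1/2$, from independent
trajectories observed only at three fixed times $0<t_1<t_2$. The equation
is a smooth bounded perturbation of an unknown linear equation with real
spectrum and nondegenerate noise. We assume that the perturbation decays
rapidly as the first coordinate tends to $+\infty$, and that the first row
of the diffusion coefficient has a uniformly positive inner product with
its limit. If the initial law has full support, the three snapshots
determine the Hurst index, the drift, and the diffusion coefficient up to a
constant orthogonal matrix, however far apart the times are. Two snapshots
do not suffice. We give reconstruction formulas and, for Gaussian initial
states and under a priori bounds, an estimator whose error from $N$
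trajectories is smaller than any power of $1/\log N$. We apply the result
to shallow neural networks.
\end{abstract}

\maketitle

\section{Introduction}

Measurements of a random dynamical system are often easy to repeat and hard
to refine. One can enlarge a cohort of patients or rerun an experiment,
while each individual is still seen only a few times. When the fluctuations
have memory, a standard model is
\begin{equation}\label{eq:sde}
X_t=X_0+\int_0^t b(X_s)\,ds+\int_0^t\sigma(X_s)\,dB_s ,
\end{equation}
where $B$ is a $d$-dimensional fractional Brownian motion (fBm) with Hurst
index $H>1/2$. The functions $b$ and $\sigma$ are increasingly represented
by neural networks and fitted to data \cite{DMV,HN}.

Dehshiri, Martinez and Viitasaari \cite{DMV} analyse the error of such a
fit. They bound the distance between the true and the fitted solutions by a
discretisation term, the error in $H$, and Sobolev norms of the errors in
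$b$ and $\sigma$ on a compact set. Their experiments use independent
trajectories with random initial states, recorded on a fixed coarse grid.
Their analysis does not say whether data of this kind can make the
coefficient errors small. The obstacle is one of identifiability. The noise
is unobserved, the path between grid points is hidden, and unlimited data
reveal only the joint law of finitely many snapshots.

\medskip
\noindent{\bf Contributions and related works.}
We prove that the law of $(X_0,X_{t_1},X_{t_2})$ determines $(b,\sigma,H)$,
up to a constant orthogonal transformation of the noise, in an
infinite-dimensional class of equations. Our main assumptions are that the
equation rapidly becomes linear, with real spectrum and nondegenerate
noise, as one coordinate tends to $+\infty$, and that a specified constant
forcing always increases that coordinate. The initial law must have full
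support. The times are then arbitrary, and no contractivity or ergodicity
is needed. The columns of $\sigma$ need not commute, and $\sigma(x)$ may be
singular. Every smooth pair $(b,\sigma)$ with $\sigma_{11}>0$ agrees, on
any given compact set, with a pair of this kind. Equations that become
linear only deep inside an orthant are covered when $t_2-t_1$ is below a
positive threshold. We also obtain reconstruction formulas and, for
Gaussian initial states and under a priori bounds, a logarithmic stability
estimate. The latter bounds the coefficient and Hurst errors that enter
\cite{DMV} in terms of the data.

The proof uses the memory of the noise. Give a large weight to trajectories
whose increment over $[t_1,t_2]$ is unusually large. Since $H>1/2$, these
trajectories were already subject to a strong force at time $0$, and this
force can be computed. It drives the solution through the nonlinear region
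along an integral curve of $\sigma u$, for a known vector $u$. The passage
leaves an offset in $X_{t_1}$. As a function of the initial state, this
offset reveals $\sigma$ at leading order and $b$ at the next order.

The survey \cite{ABP} singles out the regime of a fixed step, a fixed
horizon and many trajectories. The examples it gives observe signature
coordinates of the whole path instead of snapshots. Comte and Marie
\cite{CM} estimate the drift nonparametrically from continuously observed
copies with additive noise. For one long discretely observed trajectory,
Tsai and Chan \cite{TC} treat linear models. Panloup, Tindel and Varvenne
\cite{PTV} and Haress and Richard \cite{HR} treat parametric ergodic
equations with additive noise. They take identifiability as a hypothesis
and verify it in special cases. For Brownian noise, fixed-step sampling
leads to the aliasing problem \cite{Ph}. Nonparametric recovery is known
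for scalar diffusions \cite{GHR} and for a class of reversible ones
\cite{Ni}, by methods based on the Markov semigroup. We know of no earlier
nonparametric identifiability theorem for \eqref{eq:sde} with $H>1/2$ and
finitely many observation times.

Several ideas come from elsewhere. Recovering a coefficient from a
high-velocity limit follows the approach of Enss and Weder \cite{EW} to
inverse scattering. The map $S_u$ below is the wave operator with which
Nelson \cite{Ne} straightens a vector field. The use of extreme
observations is related to identification at infinity in econometrics
\cite{Ch}. What is new is that the memory of the noise supplies the high
velocity from observational data alone.

Section \ref{sec:main} states the assumptions and results.
Section \ref{sec:nn} applies them to estimation, and Section \ref{sec:ex}
gives examples and counterexamples. The main theorems are proved in
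Appendix \ref{sec:proofs}.

\section{Main results}\label{sec:main}

In \eqref{eq:sde} we have $b:\R^d\to\R^d$ and
$\sigma:\R^d\to\R^{d\times d}$, the integral is a Young integral, and $X_0$
is independent of $B$. Under the assumptions below there is a unique
solution, which depends continuously on $X_0$; see \cite{NR,FV}. We write
$\E_x$ for expectation when $X_0=x$. The times $0<t_1<t_2$ are fixed. For a
model $\fm=(b,\sigma,H)$, we denote by $P_\fm$ the law of
$(X_0,X_{t_1},X_{t_2})$.

\subsection{Notation and assumptions}
Coordinates are written as superscripts, and $e_1,\dots,e_d$ is the
standard basis. Fix a nonempty set $J\subset\{1,\dots,d\}$ and a unit
vector $\theta_0\in\R^d$. The main case is $J=\{1\}$ and $\theta_0=e_1$.
Define the depth of a point and a family of norms by
\[
\dep(x)=\min_{j\in J}x^j,\qquad
\|f\|_k=\max_{|\nu|\le k}\,\sup_{x\in\R^d}\,
(1+\dep(x)_+)^k\,|\partial^\nu f(x)| .
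\]
These norms impose decay only as $\dep(x)\to+\infty$. Fix
$1/2<\underline H\le\overline H<1$ and positive constants
$c_0,K_0,K_1,\dots$. Let $\cM$ be the class of models satisfying the
following three conditions.

\smallskip\noindent
{\bf (H1)} $H\in[\underline H,\overline H]$.

\smallskip\noindent
{\bf (H2)} We have $b(x)=Ax+a+\tilde b(x)$ and
$\sigma(x)=\sigma_\infty+\tilde\sigma(x)$, where:
\begin{itemize}
\item[(a)] $\|\tilde b\|_k\le K_k$ and $\|\tilde\sigma\|_k\le K_k$ for all
$k\ge0$;
\item[(b)] $A$ has real spectrum, and $A^\top e_j=\lambda_je_j$ for some
numbers $\lambda_j$, $j\in J$;
\item[(c)] $\sigma_\infty$ is symmetric and positive definite, and
$|A|,|a|,|\sigma_\infty|,|\sigma_\infty^{-1}|\le K_0$.
\end{itemize}

\noindent
{\bf (H3)} $(\sigma(x)\sigma_\infty^\top\theta_0)^j\ge c_0$ for all
$x\in\R^d$ and $j\in J$.

\smallskip
The last assumption concerns the observation times.

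\smallskip\noindent
{\bf (H4)} One of the following holds:
\begin{itemize}
\item[(a)] $J=\{1\}$ and $\theta_0=e_1$, with no restriction on $t_1,t_2$;
\item[(b)] $t_2-t_1\le\Delta_0$, where $\Delta_0>0$ is the constant chosen
in the proof of Lemma \ref{lem:theta}. It depends only on
$d,t_2,\underline H,\overline H,c_0,K_0$.
\end{itemize}

\begin{remark}
The parameter $\Lambda=(A,a,\sigma_\infty,H)$ is unknown. Replacing
$\sigma$ by $\sigma O$, with $O$ a constant orthogonal matrix, changes
neither the law of $X$ nor (H3). So, for invertible $\sigma_\infty$,
symmetry and positivity are only a normalisation. A real spectrum is the
classical way to exclude the aliasing of rotations \cite{Ph}. Condition
(H2.b) holds for every diagonal $A$, including $A=0$.
\end{remark}

\subsection{Formulation of the main results}
Let $\dBL(P,P')$ be the supremum of $|\int f\,dP-\int f\,dP'|$ over
$1$-Lipschitz functions with $|f|\le1$. For a compact set $\cK\subset\R^d$
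and $k\in\N$, put
\[
\mathcal E_{k,\cK}(\fm,\fm')=|H-H'|+\|b-b'\|_{C^k(\cK)}
+\|\sigma-\sigma'\|_{C^k(\cK)} .
\]

\begin{theorem}\label{thm:main}
Assume {\rm(H4)} and let $\fm,\fm'\in\cM$.
\begin{itemize}
\item[(i)] If the law of $X_0$ has full support and $P_\fm=P_{\fm'}$, then
$\fm=\fm'$.
\item[(ii)] Let $X_0\sim\mathcal N(0,I_d)$. For all compact $\cK$ and
$k,m\in\N$ there is $C$, independent of $\fm$ and $\fm'$, such that for
$0<\epsilon\le1/2$,
\[
\dBL(P_\fm,P_{\fm'})\le\epsilon
\quad\Longrightarrow\quad
\mathcal E_{k,\cK}(\fm,\fm')\le C\,(\log(1/\epsilon))^{-m}.
\]
\end{itemize}
\end{theorem}

Under (H4.a), part (i) needs no a priori bounds, because the constants
defining $\cM$ can be chosen to accommodate any two given models.

We next describe the reconstruction. The parameter $\Lambda$ is obtained
from trajectories that start at large depth
(Proposition \ref{prop:linear}). Given $\Lambda$, set
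\[
L_t(x)=e^{At}x+\int_0^te^{Ar}a\,dr,\qquad
G_{s,t}=\int_s^te^{A(t-r)}\sigma_\infty\,dB_r .
\]
For $\theta\in\R^d$ let $\xi=\theta\cdot G_{t_1,t_2}$, and define
\begin{gather*}
q(\theta)=(\E\xi^2)^{1/2},\qquad h(t)=\E[\xi B_t],\qquad
y(t)=\E[\xi G_{0,t}],\\
u=\dot h(0),\qquad v=\ddot h(0).
\end{gather*}
These quantities depend only on $\theta$ and $\Lambda$. Fix a Lipschitz
function $\chi:\R^{2d}\to[0,1]$ that equals $1$ on the unit ball and
vanishes outside the ball of radius $2$. For $R\ge1$ and
$z_1,z_2\in\R^d$, let
\begin{align*}
W_R(z_1,z_2)&=\exp\Big(R\,\theta\cdot\big(z_2-L_{t_2-t_1}(z_1)\big)
-\tfrac12R^2q(\theta)^2\Big),\\
\Phi_R(z_1,z_2)&=W_R(z_1,z_2)\,
\chi\Big(\tfrac{z_1-Ry(t_1)}{\sqrt R},\tfrac{z_2-Ry(t_2)}{\sqrt R}\Big)\,
L_{t_1}^{-1}\big(z_1-Ry(t_1)\big).
\end{align*}
Our statistic is the weighted conditional mean
\[
M_R(x,\theta)=\E_x\,\Phi_R(X_{t_1},X_{t_2}).
\]
Finally, let $\gamma_s$ be the flow of the vector field $\sigma u$, and put
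\begin{equation}\label{eq:wave}
S_u(x)=\lim_{s\to\infty}\big(\gamma_s(x)-s\,\sigma_\infty u\big).
\end{equation}

\begin{theorem}\label{thm:formula}
Assume {\rm(H4)}. There is a closed ball $\Theta$ centred at $\theta_0$
such that, for every $m\in\N$ and compact $\cK$, as $R\to\infty$,
\begin{equation}\label{eq:expansion}
M_R(x,\theta)=\sum_{i+k<m}R^{-i-2Hk}\,s_{i,k}(x,\theta)+O(R^{-m}).
\end{equation}
The coefficients and the implied constant are bounded uniformly in
$\fm\in\cM$ and $(x,\theta)\in\cK\times\Theta$. We have $s_{0,0}=S_u$, and
we write $T=s_{1,0}$. Both functions are smooth, the Jacobian $DS_u(x)$ is
invertible, the map $\theta\mapsto u$ is a linear isomorphism, and
\begin{align}
\sigma u&=(DS_u)^{-1}\sigma_\infty u,\label{eq:sigma}\\
b&=(DS_u)^{-1}\big(AS_u+a-DT\,\sigma u-\partial_vS_u\big),\label{eq:b}
\end{align}
where $\partial_vS_u=\frac{d}{dr}S_{u+rv}|_{r=0}$.
\end{theorem}

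Since $2H>1$, we have $S_u=\lim_R M_R$ and $T=\lim_R R(M_R-S_u)$. Thus
\eqref{eq:sigma}, used for $d$ linearly independent values of $\theta$,
gives $\sigma$. Then \eqref{eq:b} gives $b$.

\begin{remark}
The formulas are local. Once $\Lambda$ is known, trajectories that start in
an open set determine $b$ and $\sigma$ on that set, even though they travel
through unknown coefficients elsewhere.
\end{remark}

\begin{remark}
The weight $W_R$ selects events of probability about
$e^{-R^2q(\theta)^2/2}$, which is the source of the logarithm in
Theorem \ref{thm:main}. We do not claim that this modulus is optimal. We
also do not know whether asymptotic linearity or (H3) can be dropped, or
whether a deterministic initial state is enough.
\end{remark}

\section{Application to Estimation by Neural Networks}\label{sec:nn}

Let $X_0\sim\mathcal N(0,I_d)$, and let $\hat P_N$ be the empirical law of
$N\ge2$ independent copies of $(X_0,X_{t_1},X_{t_2})$ generated by
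$\fm\in\cM$. We use the loss
\[
\mathcal L_N(\fm')=\dBL(P_{\fm'},\hat P_N).
\]
It is of the adversarial type used for neural SDEs in \cite{KFLL}, and it
does not involve the noise paths that generated the data. Given
$\cN\subset\cM$, a \emph{fit in $\cN$} is a measurable $\cN$-valued
estimator $\hat\fm$ with
$\mathcal L_N(\hat\fm)\le\inf_{\cN}\mathcal L_N+1/N$.

Fix a gate $g$ with $\|g\|_k<\infty$ for all $k$, for instance
$g(x)=1-\prod_{j\in J}(1+e^{-x^j})^{-1}$. A \emph{unit} is a function
\[
x\mapsto\omega\,g(x)\tanh(w\cdot x+w_0),\qquad
\omega\in\R^d\times\R^{d\times d},\quad (w,w_0)\in\R^{d+1}.
\]
Let $\cN_n$ consist of the models in $\cM$ for which
$(\tilde b,\tilde\sigma)$ is a sum of $n$ units.

\begin{corollary}\label{cor:nn}
Assume {\rm(H4)}, and fix a compact $\cK$ and $k,m\in\N$.
\begin{itemize}
\item[(i)] Every fit in $\cM$ satisfies
$\sup_{\fm\in\cM}\E\,\mathcal E_{k,\cK}(\hat\fm,\fm)\le C(\log N)^{-m}$.
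\item[(ii)] Suppose that the true pair $(\tilde b,\tilde\sigma)$ is the
mean of a random unit that has bounded $\omega$ and satisfies {\rm(H2.a)}
almost surely. Suppose also that $\fm$ satisfies {\rm(H3)} with $2c_0$ in
place of $c_0$. Then, for all large $n$, every fit in $\cN_n$ satisfies
\[
\E\,\mathcal E_{k,\cK}(\hat\fm,\fm)\le C\,(\log\min(n,N))^{-m}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
The triangle inequality gives
\[
\dBL(P_{\hat\fm},P_\fm)\le\inf_{\fm'\in\cN}\dBL(P_{\fm'},P_\fm)
+2\,\dBL(\hat P_N,P_\fm)+1/N .
\]
By Lemma \ref{lem:apriori}(i), the laws $P_\fm$ on $\R^{3d}$ have uniformly
bounded second moments. Hence $\E\,\dBL(\hat P_N,P_\fm)\le CN^{-1/(3d)}$ by
\cite[Theorem 1]{FG}. So this distance is at most $N^{-1/(6d)}$ outside an
event of probability at most $CN^{-1/(6d)}$. Since $\mathcal E_{k,\cK}$ is
bounded on $\cM\times\cM$, Theorem \ref{thm:main}(ii) gives (i).

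For (ii) we use the sampling argument of \cite{YSW}. Keep $\Lambda$ and
average $n$ independent copies of the random unit. The average satisfies
(H2.a). As functions of the parameters, indexed by $x\in\R^d$, the
components of $\omega\tanh(w\cdot x+w_0)$ form bounded VC-subgraph classes.
The expected error of the average, in the supremum norm on $\R^d$, is
therefore at most $Cn^{-1/2}$ \cite[Sections 2.6 and 2.14]{VW}. Choose a
realisation with at most this error. For large $n$ it satisfies (H3), so it
defines $\fm_n\in\cN_n$. By interpolation, its $C^1$ error is at most
$Cn^{-1/4}$. Lemma \ref{lem:apriori}(iii) and \eqref{eq:fernique} give, for
all $r\ge1$,
\[
\dBL(P_{\fm_n},P_\fm)\le Cn^{-1/4}\exp(Cr^{p'})+Ce^{-cr^2}.
\]
With $r=(\log n)^{1/(2p')}$, the right side is at most
$C\exp(-c(\log n)^{1/p'})$. Now apply Theorem \ref{thm:main}(ii) with an
exponent larger than $mp'$.
\end{proof}

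\section{Examples}\label{sec:ex}

\subsection{Models covered}
\noindent{\bf 1D models.}
For $d=1$, conditions (H2.b) and (H4.a) are automatic with $\theta_0=1$,
and (H3) says that $\sigma$ is bounded below by a positive constant. A
scalar $\tanh$ network of any depth converges exponentially at $+\infty$,
together with its derivatives. So Theorem \ref{thm:main}(i) applies, at
arbitrary times, whenever $b$ is such a network plus a linear term and
$\sigma$ is such a network with $\inf\sigma>0$. This includes the example
of \cite{DMV},
\[
b(x)=-x+\tfrac14\tanh x,\qquad \sigma(x)=0.5+0.2\tanh x .
\]
For $d=1$, formula \eqref{eq:sigma} reads $S_u'=\sigma_\infty/\sigma$. The
weighted means $M_R$ thus converge to the Lamperti transform.

\smallskip\noindent{\bf 2D model.}
Without its time-periodic forcing, the second example of \cite{DMV} has
$A=\operatorname{diag}(-0.8,-0.4)$ and
$\sigma(x)=\operatorname{diag}(0.6+0.15\tanh x^i)$. It is covered under
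(H4.b), with $J=\{1,2\}$ and $\theta_0=(1,1)/\sqrt2$.

\smallskip\noindent{\bf Arbitrary coefficients on a compact set.}
Let $b_*,\sigma_*$ be smooth with $(\sigma_*)_{11}>0$, and let
$\zeta\in C_c^\infty(\R^d;[0,1])$. Then $b=\zeta b_*$ and
$\sigma=\zeta\sigma_*+(1-\zeta)I_d$ are covered under (H4.a).

\subsection{Counterexamples}
\noindent{\bf Two snapshots do not suffice.}
For $b=0$ and $\sigma=t_1^{-H}I_d$, the law of $(X_0,X_{t_1})$ is the same
for all $H$.

\smallskip\noindent{\bf Memory is needed.}
Let $d=2$ and $b(x)=-x$, and let $\sigma(x)$ be the rotation by an angle
$\vartheta(x)$, where $\vartheta\in C_c^\infty$ and $|\vartheta|\le1$. For
$H>1/2$, three snapshots determine $\vartheta$. For the It\^o equation with
$H=1/2$, L\'evy's characterisation shows that the law of the entire path
does not depend on $\vartheta$.

\smallskip\noindent{\bf Autonomy is needed.}
Let $f$ be a smooth function of time that vanishes on the observation grid.
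Then $X+f$ has the same snapshots as $X$, and its coefficients are
$b(x-f(t))+\dot f(t)$ and $\sigma(x-f(t))$. So general time-dependent
coefficients, which \cite{DMV} allows, cannot be identified on a fixed
grid.

\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:formula}}
\label{sec:proofs}

After some preliminary estimates, we show that $W_R$ acts as a
Cameron--Martin shift. We then expand the shifted equation, which proves
Theorem \ref{thm:formula}. The last two subsections recover $\Lambda$ and
prove Theorem \ref{thm:main}.

Constants $c,C>0$ may depend on $\cM$, $t_1$, $t_2$, $\cK$ and the orders
of differentiation or decay involved. They do not depend on the model in
$\cM$. We write $O(R^{-\infty})$ for a quantity that is $O(R^{-m})$ for
every $m$, and we always take $R$ large.

\subsection{Preliminary estimates}
Fix $\alpha\in(1/2,\underline H)$, and put $p=2\alpha/(2\alpha-1)$ and
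$p'=(p+1)/\alpha$. Let $[f]_{\kappa,I}$ be the $\kappa$-H\"older seminorm
on an interval $I$, and let $[f]=[f]_{\alpha,[0,t_2]}$. For
$\kappa+\alpha>1$, Young's inequality \cite[Chapter 6]{FV} states that
\begin{equation}\label{eq:young}
\Big[\int f\,dw\Big]_{\alpha,I}\le
C\,[w]_{\alpha,I}\Big(\sup_I|f|+|I|^\kappa[f]_{\kappa,I}\Big).
\end{equation}
We also use the Borell--TIS inequality \cite[Theorem 2.1.1]{AT}. It states
that the supremum of a bounded centred Gaussian process with variances at
most $s^2$ exceeds its mean by $r$ with probability at most
$e^{-r^2/(2s^2)}$. Together with Kolmogorov's criterion, it gives,
uniformly in $H$,
\begin{equation}\label{eq:fernique}
\P([B]>r)\le Ce^{-cr^2}.
\end{equation}
By variation of constants,
\begin{equation}\label{eq:voc}
\begin{gathered}
X_t=L_{t-s}(X_s)+G_{s,t}+E_{s,t},\\
E_{s,t}=\int_s^te^{A(t-r)}\big(\tilde b(X_r)\,dr
+\tilde\sigma(X_r)\,dB_r\big).
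\end{gathered}
\end{equation}
Note that $(e^{At}x)^j=e^{\lambda_jt}x^j$ for $j\in J$.

\begin{lemma}\label{lem:apriori}
Let $\mathsf r=1+|X_0|+[B]$. The following hold pathwise on $[0,t_2]$.
\begin{itemize}
\item[(i)] $\sup|X|+[X]\le C\mathsf r^p$.
\item[(ii)] If $\dep(X_r)\ge\ell\ge1$ for all $r\in[s,t]$, then
$|E_{s,t}|\le C_k\ell^{-k}\mathsf r^{p+1}$ for every $k$.
\item[(iii)] Let $X'$ solve the equation of another model in $\cM$, with
the same $X_0$ and $B$. If
$\|b-b'\|_\infty+\|\sigma-\sigma'\|_{C^1(\R^d)}\le\delta$, then
$\sup|X-X'|\le\delta\exp(C\mathsf r^{p'})$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $Y=\int\sigma(X)\,dB$. Since $\sigma$ is bounded and Lipschitz, it
is $\frac1{2\alpha}$-H\"older. So \eqref{eq:young} with $\kappa=1/2$ gives
$[Y]\le C[B](1+[X]^{1/(2\alpha)})$. Gronwall's lemma gives
$\sup|X|+[X]\le C(1+|X_0|+[Y])$. As $1/(2\alpha)=1-1/p$, the claim follows.

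(ii) The set $\{\dep\ge\ell\}$ is convex, and on it $\tilde b$,
$\tilde\sigma$ and $D\tilde\sigma$ are bounded by $C_k\ell^{-k}$. Apply
\eqref{eq:young} with $\kappa=\alpha$, and then (i).

(iii) Let $V=X-X'$ and $I=[s,t]$. By \eqref{eq:young} and (i),
\[
[V]_{\alpha,I}\le C\mathsf r^{p+1}
\big(\delta+|V_s|+|I|^\alpha[V]_{\alpha,I}\big).
\]
If $2C\mathsf r^{p+1}|I|^\alpha\le1$, this gives
$\sup_I|V|\le2|V_s|+\delta$. Iterate over $O(\mathsf r^{p'})$ intervals.
\end{proof}

Let $\varrho(t)=H(2H-1)|t|^{2H-2}$ be the covariance of $\dot B$. It is
positive and locally integrable, and
\begin{equation}\label{eq:h}
\begin{gathered}
\dot h(t)=\sigma_\infty^\top\int_{t_1}^{t_2}\varrho(s-t)\,
e^{A^\top(t_2-s)}\theta\,ds,\\
y(t)=\int_0^te^{A(t-r)}\sigma_\infty\dot h(r)\,dr .
\end{gathered}
\end{equation}
Thus $\dot h$ is bounded on $[0,t_2]$ and smooth on $(-\infty,t_1)$.
Moreover $u=U\theta$, where
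$U=\sigma_\infty^\top\int_{t_1}^{t_2}\varrho(s)e^{A^\top(t_2-s)}ds$. Since
$A$ has real spectrum, the eigenvalues of this integral are positive and
bounded below. By Cramer's rule, $|U^{-1}|\le C$.

\begin{lemma}\label{lem:theta}
Under {\rm(H4)}, there are $c_1>0$ and a closed ball $\Theta$ centred at
$\theta_0$ such that, for all $\fm\in\cM$, $\theta\in\Theta$ and $j\in J$,
\begin{align}
(\sigma(x)\dot h(t))^j&\ge c_1\qquad(x\in\R^d,\ t\in[0,t_2]),
\label{eq:push}\\
y^j(t_2)&\ge q(\theta)q(e_j)+c_1.\label{eq:gap}
\end{align}
\end{lemma}

\begin{proof}
All terms are uniformly Lipschitz in $\theta$, so it suffices to treat
$\theta=\theta_0$. Put $\Delta=t_2-t_1$. A lower bound on
$(\sigma(x)\dot h)^j$ valid for all $x$ also holds for
$(\sigma_\infty\dot h)^j$, as we see by letting $\dep(x)\to\infty$.

Under (H4.a), $e^{A^\top r}\theta_0=e^{\lambda_1r}\theta_0$. Hence
\eqref{eq:push} follows from (H3) and \eqref{eq:h}, and it implies
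$y^1(t_1)\ge c$. Since
$G^1_{0,t_2}=\xi+e^{\lambda_1\Delta}G^1_{0,t_1}$, we have
$y^1(t_2)=q(e_1)^2+e^{\lambda_1\Delta}y^1(t_1)$. This is \eqref{eq:gap}.

For (H4.b), fix $t_2$ and let $\Delta\le1$. If $\Delta$ is small, then
$(\sigma(x)\sigma_\infty^\top e^{A^\top r}\theta_0)^j\ge c_0/2$ for
$0\le r\le\Delta$. Therefore
$(\sigma(x)\dot h(t))^j\ge c_0\varrho(t_2)\Delta/2$, and
$y^j(t_2)\ge c\Delta$. On the other hand,
$q(\theta_0)q(e_j)\le C\Delta^{2\underline H}$. Here $c$ and $C$ do not
depend on $\Delta$. As $2\underline H>1$, both claims hold for all $\Delta$
up to some $\Delta_0>0$.
\end{proof}

\begin{lemma}\label{lem:wave}
Let $u$ range over a bounded set on which $(\sigma(x)u)^j\ge c_1/2$ for all
$x$ and all $j\in J$, and let $r>0$. The limit \eqref{eq:wave} exists and
is smooth in $(x,u)$. On $\{\dep(x)\ge-r\}$, the function $S_u(x)-x$ and
each of its derivatives in $(x,u)$ are bounded by
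$C_k(1+\dep(x)_+)^{-k}$ for every $k$, and $(DS_u)^{-1}$ is bounded.
Moreover, \eqref{eq:sigma} holds.
\end{lemma}

\begin{proof}
We have $\dep(\gamma_s(x))\ge\dep(x)+c_1s/2$. Hence
$\int_0^\infty|D(\sigma u)(\gamma_s(x))|\,ds\le C$, and
\[
S_u(x)=x+\int_0^\infty\tilde\sigma(\gamma_s(x))u\,ds .
\]
Every derivative of $\gamma_s$ in $(x,u)$ solves a linear equation with the
integrable coefficient $D(\sigma u)(\gamma_s)$ and a source built from
lower derivatives. By induction, it grows at most polynomially in $s$. We
may therefore differentiate under the integral, and (H2.a) gives the stated
decay. By Liouville's formula,
$\det DS_u=\exp\int_0^\infty\operatorname{div}(\sigma u)(\gamma_s)\,ds\ge c$.
Finally, differentiating $S_u(\gamma_s(x))=S_u(x)+s\sigma_\infty u$ at
$s=0$ gives \eqref{eq:sigma}.
\end{proof}

\subsection{The change of measure}
In this subsection and the next, $x\in\cK$ and $\theta\in\Theta$. Define
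\[
d\Q=\exp\big(R\xi-\tfrac12R^2q(\theta)^2\big)\,d\P .
\]
By the Cameron--Martin theorem, $\bar B=B-Rh$ is an fBm under $\Q$. The
density of $\Q$ is not observable. We show that $W_R$ can replace it on the
observable event
\[
\mathcal S_R=\{|X_{t_i}-Ry(t_i)|\le3\sqrt R\ \text{ for }i=1,2\}.
\]
The point is to exclude returns to the nonlinear region between $t_1$ and
$t_2$. Let
\[
\mathcal G_R=\{[B]\le R^2\}\cap
\{\dep(X_t)>\sqrt R\ \text{ for all }t\in[t_1,t_2]\}.
\]

\begin{proposition}\label{prop:tilt}
Uniformly over random variables $F$ with $|F|\le1$,
\[
\E_x\big[W_R(X_{t_1},X_{t_2})\,1_{\mathcal S_R}F\big]
=\E_x^{\Q}\big[1_{\mathcal S_R\cap\mathcal G_R}F\big]+O(R^{-\infty}).
\]
\end{proposition}

\begin{proof}
On $\mathcal G_R$, Lemma \ref{lem:apriori}(ii) gives
$E_{t_1,t_2}=O(R^{-\infty})$. By \eqref{eq:voc}, we then have
$W_R=(1+O(R^{-\infty}))\,d\Q/d\P$. It remains to bound the contribution of
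$\mathcal S_R\setminus\mathcal G_R$.

Since $\theta\cdot(y(t_2)-e^{A(t_2-t_1)}y(t_1))=q(\theta)^2$, we have
\begin{equation}\label{eq:Wbound}
W_R\le\exp\big(\tfrac12R^2q(\theta)^2+CR^{3/2}\big)
\quad\text{on }\mathcal S_R .
\end{equation}
By \eqref{eq:fernique}, the event $\{[B]>R^2\}$ is therefore negligible. On
the rest of $\mathcal S_R\setminus\mathcal G_R$, we have
$\dep(X_{t_2})>\sqrt R$ by \eqref{eq:gap}. Let $s$ be the last time in
$[t_1,t_2]$ with $\dep(X_s)\le\sqrt R$. Then $X_s^j=\sqrt R$ for some
$j\in J$, and $E_{s,t_2}=O(R^{-\infty})$ by Lemma \ref{lem:apriori}(ii).
The $j$-th coordinate of \eqref{eq:voc} now gives
\begin{equation}\label{eq:return}
\sup_{r\in[t_1,t_2]}G^j_{r,t_2}\ge Ry^j(t_2)-C\sqrt R .
\end{equation}
We have
$G^j_{r,t_2}=\int_r^{t_2}e^{\lambda_j(t_2-t)}\,d(\sigma_\infty B_t)^j$.
Both the integrand and $\varrho$ are positive, so the variance is largest
at $r=t_1$, where it equals $q(e_j)^2$. By the Borell--TIS inequality and
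\eqref{eq:gap}, the event \eqref{eq:return} has probability at most
\[
\exp\Big(-\frac{(Ry^j(t_2)-C\sqrt R)^2}{2q(e_j)^2}\Big)
\le\exp\big(-\tfrac12R^2q(\theta)^2-cR^2\big).
\]
Combining this with \eqref{eq:Wbound} and summing over $j$ completes the
proof.
\end{proof}

\subsection{Expansion of the shifted equation}
Put $\eta_0=\min(1/p,1/4)$.

\begin{lemma}\label{lem:escape}
If $[\bar B]\le R^{\eta_0}$, then $\dep(X_t)\ge cRt-C$ for $t\in[0,t_2]$.
\end{lemma}

\begin{proof}
With $Y=\int\sigma(X)\,d\bar B$, the equation reads
\[
X_t=x+\int_0^t\big(b(X_r)+R\sigma(X_r)\dot h(r)\big)\,dr+Y_t .
\]
The proof of Lemma \ref{lem:apriori}(i) gives
$\sup|X|\le C(R+[\bar B]^p)\le CR$. So the integrand is $O(R)$. On an
interval $I$ with $|I|\le1/R$, we thus have
$[X]_{\alpha,I}\le CR^\alpha+[Y]_{\alpha,I}$. By \eqref{eq:young},
\[
[Y]_{\alpha,I}\le CR^{\eta_0}\big(1+R^{-\alpha}[Y]_{\alpha,I}\big),
\]
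and hence $[Y]_{\alpha,I}\le CR^{\eta_0}$. Summing over such intervals
gives $|Y_t|\le CR^{\eta_0-\alpha}(1+Rt)$. By integration by parts, the
same bound holds for $\int_0^te^{-\lambda_jr}dY^j_r$. For $j\in J$,
\[
e^{-\lambda_jt}X^j_t=x^j+\int_0^te^{-\lambda_jr}
\big(a+\tilde b(X_r)+R\sigma(X_r)\dot h(r)\big)^j\,dr
+\int_0^te^{-\lambda_jr}dY^j_r .
\]
The claim now follows from \eqref{eq:push}.
\end{proof}

The nonlinearity therefore acts only for a time of order $1/R$. We study
this initial layer on its own time scale. Let $\ell\ge2$ be an integer and
$w\in C^\alpha([0,\ell];\R^d)$. For small
$\varepsilon=(\varepsilon_1,\varepsilon_2)$, let $Z=Z^\varepsilon$ solve
$Z=\Psi(Z,\varepsilon)$ on $[0,\ell]$, where
\[
\Psi(Z,\varepsilon)_s=x+\int_0^s\big(\varepsilon_1b(Z_r)
+\sigma(Z_r)\dot h(\varepsilon_1r)\big)\,dr
+\varepsilon_2\int_0^s\sigma(Z_r)\,dw_r .
\]
Note that $Z^0_s=\gamma_s(x)$. Define
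\[
F_\ell(\varepsilon,w)=x+\int_0^\ell e^{-\varepsilon_1As}
\Big(\big(\varepsilon_1\tilde b(Z_s)
+\tilde\sigma(Z_s)\dot h(\varepsilon_1s)\big)ds
+\varepsilon_2\tilde\sigma(Z_s)\,dw_s\Big).
\]
We also put
\begin{equation}\label{eq:T}
\begin{gathered}
\beta=DS_u\,b-AS_u-a,\qquad \tau=DS_u\,\sigma-\sigma_\infty,\\
T(x)=\int_0^\infty\big(\beta(\gamma_s(x))+s\,\tau(\gamma_s(x))v\big)\,ds .
\end{gathered}
\end{equation}
By Lemma \ref{lem:wave}, $\tau u=0$, and $\beta$, $\tau$ and their
derivatives decay along $\gamma_s(x)$ faster than any power of $s$. So $T$
is smooth in $(x,\theta)$, with every derivative bounded on
$\cK\times\Theta$.

\begin{lemma}\label{lem:taylor}
There are constants $C_*$ and $C_m$, $m\in\N$, with the following
properties.
\begin{itemize}
\item[(i)] If $[w]_{\alpha,[0,\ell]}\le\ell$, then $F_\ell(\cdot,w)$ is
smooth on $\{|\varepsilon|\le\ell^{-C_*}\}$. Its derivatives of order at
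most $m$ are bounded there by $\ell^{C_m}$.
\item[(ii)] Let $w$ be an fBm of index $H$, and let $\nu=(\nu_1,\nu_2)$.
The $L^2$ norm of $\partial_\varepsilon^\nu F_\ell(0,w)$ grows at most
polynomially in $\ell$, and
\[
\E\,\partial^\nu_\varepsilon F_\ell(0,w)=\nu!\,f_\nu+O(\ell^{-\infty})
\]
for a bounded function $f_\nu$ of $(x,\theta)$. We have $f_\nu=0$ for odd
$\nu_2$, $f_{0,0}=S_u$, and $f_{1,0}=T$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Equip $C^\alpha([0,\ell])$ with the norm
$\sup|f|+[f]_{\alpha,[0,\ell]}$. The path $Z^0$ has norm at most $C\ell$.
Composition with $b$ or $\sigma$ is a smooth map on this space. By
\eqref{eq:young}, integration against $dr$ or $dw$ is a linear map with
norm polynomial in $\ell$. Hence, for $\|Z-Z^0\|\le1$ and
$|\varepsilon|\le t_1/(2\ell)$, each derivative of $\Psi$ is bounded by a
power of $\ell$. The linearisation at $(Z^0,0)$ is
\[
\mathcal Af=f-D_Z\Psi(Z^0,0)f
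=f-\int_0^\cdot D(\sigma u)(\gamma_r(x))f_r\,dr .
\]
Its coefficient is bounded and integrable on $[0,\infty)$. By Gronwall's
lemma, $\|\mathcal A^{-1}\|\le C$ uniformly in $\ell$. It follows that
$Z\mapsto Z-\mathcal A^{-1}(Z-\Psi(Z,\varepsilon))$ is a
$\frac12$-contraction of a ball of radius $\ell^{-C}$ around $Z^0$,
provided that $|\varepsilon|\le\ell^{-C_*}$ with $C_*$ large. Its fixed
point is $Z^\varepsilon$, and
$\mathrm{Id}-D_Z\Psi(Z^\varepsilon,\varepsilon)$ has a uniformly bounded
inverse. By the implicit function theorem, $Z^\varepsilon$ is smooth in
$\varepsilon$. Differentiating $Z=\Psi(Z,\varepsilon)$ repeatedly bounds
each of its derivatives by a power of $\ell$. The same follows for
$F_\ell$.

(ii) The function $F_\ell$ depends on $(\varepsilon_2,w)$ only through
$\varepsilon_2w$. So $\partial^\nu_\varepsilon F_\ell(0,w)$ is homogeneous
of degree $\nu_2$ in $w$. By (i), it is bounded for every $w$ by
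$\ell^C(1+[w]_{\alpha,[0,\ell]})^{\nu_2}$. This gives the $L^2$ bound, and
symmetry gives mean zero for odd $\nu_2$. Every term of
$\partial^\nu_\varepsilon(F_{\ell+1}-F_\ell)(0,w)$ contains $\tilde b$,
$\tilde\sigma$ or one of their derivatives, evaluated at $\gamma_s(x)$ with
$s\in[\ell,\ell+1]$. This factor is $O(\ell^{-\infty})$ in
$C^\alpha([\ell,\ell+1])$, and the other factors have polynomially bounded
moments. The means therefore converge at the rate $O(\ell^{-\infty})$.

To identify the first two limits, take $\varepsilon_2=0$. Differentiate
$e^{-\varepsilon_1As}(S_u(Z_s)-Z_s)$ in $s$ and integrate over $[0,\ell]$.
Using $\tau u=0$, we obtain
\begin{align*}
F_\ell={}&S_u(x)+e^{-\varepsilon_1A\ell}\big(Z_\ell-S_u(Z_\ell)\big)\\
&+\int_0^\ell e^{-\varepsilon_1As}\Big(\varepsilon_1\beta(Z_s)
+\tau(Z_s)\big(\dot h(\varepsilon_1s)-u\big)\Big)ds .
\end{align*}
At $\varepsilon_1=0$, the second term and its derivative are
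$O(\ell^{-\infty})$ by Lemma \ref{lem:wave}. The integral vanishes at
$\varepsilon_1=0$, and its derivative there tends to $T(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Fix $m$. Let $\ell=\lceil R^\eta\rceil$, where $\eta>0$ is so small that
$\ell$, $\ell^{C_*}$ and $\ell^{C_{2m+2}}$ are all at most $R^{1/4}$. Put
\[
\varepsilon=(R^{-1},R^{-H}),\qquad w_s=R^H\bar B_{s/R}.
\]
Under $\Q$, the process $w$ is an fBm. A change of time shows that
$X_{s/R}=Z^\varepsilon_s$ for $s\le\ell$, and that
$E_{0,\ell/R}=e^{A\ell/R}(F_\ell(\varepsilon,w)-x)$. Consider the event
\[
\Omega_R=\{[\bar B]\le R^{\eta_0}\}\cap\{[w]_{\alpha,[0,\ell]}\le\ell\}.
\]
By \eqref{eq:fernique} and self-similarity,
$\Q(\Omega_R^c)=O(R^{-\infty})$.

On $\Omega_R$ we have $[B]\le CR$. By Lemma \ref{lem:escape}, the event
$\mathcal G_R$ occurs, and the depth is at least $c\ell-C$ after time
$\ell/R$. So $E_{\ell/R,t_i}=O(R^{-\infty})$ by
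Lemma \ref{lem:apriori}(ii). Let $\bar G$ be defined like $G$, with
$\bar B$ in place of $B$. Then \eqref{eq:voc} gives, for $i=1,2$,
\begin{equation}\label{eq:offset}
X_{t_i}-Ry(t_i)=L_{t_i}\big(F_\ell(\varepsilon,w)\big)+\bar G_{0,t_i}
+O(R^{-\infty}).
\end{equation}
The right side is $O(R^{1/4})$. Hence, on $\Omega_R$, the event
$\mathcal S_R$ occurs and the cutoff $\chi$ in $\Phi_R$ equals $1$.

The ratio $\Phi_R/W_R$ is $O(\sqrt R)$ and vanishes outside
$\mathcal S_R$. Proposition \ref{prop:tilt} and \eqref{eq:offset} therefore
give
\[
M_R(x,\theta)=\E^\Q\Big[1_{\Omega_R}\big(F_\ell(\varepsilon,w)
+e^{-At_1}\bar G_{0,t_1}\big)\Big]+O(R^{-\infty}).
\]
The term with $\bar G$ has mean zero, because $\Omega_R$ is invariant under
$\bar B\mapsto-\bar B$. Expand $F_\ell$ in $\varepsilon$ up to order
$2m+1$. By Lemma \ref{lem:taylor}(i), the remainder is at most
$CR^{1/4}|\varepsilon|^{2m+2}=O(R^{-m})$. By Lemma \ref{lem:taylor}(ii) and
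the Cauchy--Schwarz inequality, removing $1_{\Omega_R}$ from the Taylor
coefficients costs $O(R^{-\infty})$. This proves \eqref{eq:expansion} with
$s_{i,k}=f_{i,2k}$, since the terms with $i+k\ge m$ are $O(R^{-m})$.

It remains to prove \eqref{eq:b}. By \eqref{eq:T},
\[
T(\gamma_t(x))=\int_t^\infty
\big(\beta(\gamma_s(x))+(s-t)\,\tau(\gamma_s(x))v\big)\,ds .
\]
Differentiating at $t=0$ gives
$DT\,\sigma u=-\beta-\int_0^\infty\tau(\gamma_s)v\,ds$. Next, differentiate
the identity $DS_u\,\sigma u=\sigma_\infty u$ in $u$, in the direction $v$.
This gives $D(\partial_vS_u)\,\sigma u=-\tau v$. Since $\partial_vS_u$
tends to zero along $\gamma_s(x)$, we get
$\partial_vS_u=\int_0^\infty\tau(\gamma_s)v\,ds$. Hence
$\beta=-DT\,\sigma u-\partial_vS_u$, which is \eqref{eq:b}.
\end{proof}

\subsection{The linear part and the Hurst index}
From now on, $X_0$ has the standard Gaussian density $\varphi$, and
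$\dBL(P_\fm,P_{\fm'})\le\epsilon$ with $\epsilon$ small. Primes refer to
$\fm'$. Put
\[
R=(\log(1/\epsilon))^{1/4}.
\]
If $f$ and its Lipschitz constant are bounded by $e^{CR^2}$, then
\begin{equation}\label{eq:test}
\Big|\int f\,dP_\fm-\int f\,dP_{\fm'}\Big|\le e^{CR^2-R^4}=O(R^{-\infty}).
\end{equation}
Fix a smooth even probability density $\psi$ supported in the unit ball.

\begin{proposition}\label{prop:linear}
We have $|\Lambda-\Lambda'|=O(R^{-\infty})$.
\end{proposition}

\begin{proof}
In this proof, two quantities \emph{agree} if they differ by
$O(R^{-\infty})$.

\emph{Moments of the linear equation.}
Let $\mathbf 1=(1,\dots,1)$. Suppose that $|X_0-R\mathbf 1|\le2$ and
$[B]\le\sqrt R$. Until the depth first drops to $\frac12e^{-K_0t_2}R$, we
have $E_{0,t}=O(R^{-\infty})$ by Lemma \ref{lem:apriori}(ii). Then
\eqref{eq:voc} gives $X^j_t=e^{\lambda_jt}R+O(\sqrt R)$ for $j\in J$, so
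this drop never occurs. Hence
\[
X_{t_i}=L_{t_i}(X_0)+G_{0,t_i}+O(R^{-\infty}),\qquad i=1,2 .
\]
Apply \eqref{eq:test} to the functions
\[
f(z_0,z_1,z_2)=\frac{\psi(z_0-z)}{\varphi(z_0)}\,
\chi\big(R^{-2}(z_1,z_2)\big)\,\pi(z_1,z_2),
\]
where $\pi$ is a monomial of degree one or two, and $z$ is $R\mathbf 1$ or
one of the points $R\mathbf 1+e_k$. By \eqref{eq:fernique}, the integral of
$f$ agrees with the corresponding moment of the linear equation with
initial density $\psi(\cdot-z)$. The first moments are $L_{t_i}(z)$. It
follows that $e^{At_i}$ and $L_{t_i}(0)$ agree in the two models. The
second moments then show that the covariance matrices of
$(G_{0,t_1},G_{0,t_2})$ agree.

\emph{The drift.}
The spectra of $e^{At_1}$ and $e^{A't_1}$ lie in a fixed compact interval
of $(0,\infty)$. On a contour around it in the right half-plane, their
resolvents are bounded by Cramer's rule. The Cauchy formula for the
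principal logarithm shows that $A$ and $A'$ agree. The matrix
$\int_0^{t_1}e^{Ar}dr$ has a bounded inverse, so $a$ and $a'$ agree.

\emph{The Hurst index.}
Fix $j\in J$ and write $\lambda=\lambda_j$. Let $\xi_1$ and $\xi_2$ be the
integrals of $e^{-\lambda(s-t_1)}$ against $d(\sigma_\infty B_s)^j$ over
$[0,t_1]$ and $[t_1,t_2]$. Then $\xi_1=G^j_{0,t_1}$ and
$\xi_1+\xi_2=e^{-\lambda(t_2-t_1)}G^j_{0,t_2}$, so their covariances agree
in the two models. Let $\bar t=\min(t_1,t_2-t_1)$, and let $\xi_*$ be one
of $\xi_1,\xi_2$ whose interval has length $\bar t$. Integrating first
along lines of constant time lag $r$, we find
\begin{equation}\label{eq:ratio}
\frac{\E\,\xi_1\xi_2}{\E\,\xi_*^2}
=\frac{\int_0^{t_2}\mu(r)\,r^{2H-2}\,dr}
{\int_0^{t_2}\mu_*(r)\,r^{2H-2}\,dr}.
\end{equation}
Here $\mu$ and $\mu_*$ do not depend on $H$ or $\sigma_\infty$. We have
$\mu>0$ on $(0,t_2)$ and $\mu_*=0$ on $[\bar t,t_2]$. For $0<r<\bar t$,
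\[
\mu(r)=\frac{\sinh(\lambda r)}{\lambda},\qquad
\mu_*(r)=2e^{\pm\lambda\bar t}\,\frac{\sinh(\lambda(\bar t-r))}{\lambda},
\]
with the obvious meaning when $\lambda=0$. Thus $\mu_*/\mu$ is
nonincreasing and not constant.

Let $\mathsf P$ and $\mathsf P_*$ be the probability measures with
densities proportional to the two integrands in \eqref{eq:ratio}. The
logarithmic derivative of \eqref{eq:ratio} in $H$ is
\[
2\int\log r\,(d\mathsf P-d\mathsf P_*)
=-2\operatorname{Cov}_{\mathsf P}
\Big(\log r,\frac{d\mathsf P_*}{d\mathsf P}\Big)>0 .
\]
By continuity, it is bounded below on
$[-K_0,K_0]\times[\underline H,\overline H]$. The ratio is also smooth in
$\lambda$. Therefore $H$ and $H'$ agree.

\emph{The noise matrix.}
The covariance of $G_{0,t_1}$ is the image of $\sigma_\infty^2$ under the
linear map
\[
\Sigma\mapsto\int_0^{t_1}\!\!\int_0^{t_1}
e^{Ar}\,\Sigma\,e^{A^\top s}\varrho(r-s)\,dr\,ds .
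\]
In a Schur basis for $A$, this map is triangular, and its diagonal entries
are positive and bounded below. Its inverse is therefore bounded. Since the
map is Lipschitz in $(A,H)$, the matrices $\sigma_\infty^2$ agree in the
two models. So do their positive square roots.
\end{proof}

\subsection{Stability and uniqueness}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(ii) Since $\mathcal E_{k,\cK}$ is bounded on $\cM\times\cM$, we may assume
that $\epsilon$ is small. We may also assume that $\cK$ is a ball. We must
show that $\mathcal E_{k,\cK}(\fm,\fm')=O(R^{-\infty})$.

Fix $m\ge2$, and let $r\in[2^{-m^2}R,R]$ and $\theta\in\Theta$. The
quantities $q(\theta)$, $y(t_i)$, $U$, $v$ and the coefficients of $L_t$
are Lipschitz in $\Lambda$. By Proposition \ref{prop:linear},
\[
|\Phi_r-\Phi'_r|\le O(R^{-\infty})\,W'_r\,1_{\mathcal S'_r}.
\]
Proposition \ref{prop:tilt} with $F=1$, applied to $\fm'$, then gives
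$\E'_x\Phi_r=M'_r(x,\theta)+O(R^{-\infty})$, locally uniformly in $x$.

Let $\psi_R(z)=e^{dR}\psi(e^Rz)$. For $x\in\cK$, apply \eqref{eq:test} to
the components of $\psi_R(z_0-x)\,\Phi_r(z_1,z_2)/\varphi(z_0)$. This gives
$\psi_R*(M_r-M'_r)=O(R^{-\infty})$ on $\cK\times\Theta$. Insert
\eqref{eq:expansion} for both models, and use $H-H'=O(R^{-\infty})$. We
obtain
\begin{equation}\label{eq:powers}
\sum_{i+j<m}r^{-i-2Hj}\;\psi_R*(s_{i,j}-s'_{i,j})=O(R^{-m}).
\end{equation}

We isolate two of these terms by Richardson extrapolation. Let
$\mathcal Df(r)=f(r/2)$, so that $\mathcal Dr^{-\kappa}=2^\kappa r^{-\kappa}$.
For $i_0\in\{0,1\}$, apply the operator
\[
\prod_{\substack{i+j<m\\(i,j)\ne(i_0,0)}}
\frac{\mathcal D-2^{i+2Hj}}{2^{i_0}-2^{i+2Hj}}
\]
to \eqref{eq:powers} at $r=R$. It has fewer than $m^2$ factors, and the
denominators are bounded away from zero because $2\underline H>1$. Only the
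term $(i_0,0)$ survives, so
$\psi_R*(s_{i_0,0}-s'_{i_0,0})=O(R^{1-m})$. The functions $s_{i_0,0}$ are
uniformly Lipschitz near $\cK$, and $m$ is arbitrary. Hence
\[
|S_{U\theta}-S'_{U'\theta}|+|T-T'|=O(R^{-\infty})
\quad\text{on }\cK\times\Theta .
\]
All derivatives of these functions in $(x,\theta)$ are uniformly bounded.
By interpolation, the same estimate therefore holds in every
$C^k(\cK\times\Theta)$.

Now use \eqref{eq:sigma} for $d$ fixed, linearly independent vectors
$\theta\in\Theta$. Since $U^{-1}$ and $(DS_u)^{-1}$ are bounded in both
models, we get $\|\sigma-\sigma'\|_{C^k(\cK)}=O(R^{-\infty})$. The term
$\partial_vS_u$ is the derivative of $\theta\mapsto S_{U\theta}$ in the
direction $U^{-1}v$. So \eqref{eq:b} gives
$\|b-b'\|_{C^k(\cK)}=O(R^{-\infty})$. Together with
Proposition \ref{prop:linear}, this proves (ii).

(i) In each model, the law of $(X_{t_1},X_{t_2})$ given $X_0=x$ is weakly
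continuous in $x$. If $P_\fm=P_{\fm'}$ for an initial law with full
support, these conditional laws coincide for every $x$. Then
$P_\fm=P_{\fm'}$ also holds for the Gaussian initial law. Letting
$\epsilon\to0$ in (ii), for every compact $\cK$, gives $\fm=\fm'$.
\end{proof}

\end{document}
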